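# Convergence of fuzzy C means for almost every regular membership degree weighting function: Full-sequence analysis and a smooth counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saha and Das replaced the weight $u^m$ of Fuzzy C Means (FCM) by an arbitrary increasing, strictly convex, differentiable function $g$. Their main theorem gives a subsequence of the Alternating Optimization (AO) iterates that converges to a fixed point. We study convergence of the whole sequence. Call $g$ regular if $g'(0)=0$ or $g'(1)<\infty$, and let an empty cluster keep its center. We prove that adding an arbitrarily small random power series to any regular $g$ produces, with probability one, a weighting function for which the centers converge on every data set and from every initialization. No further smoothness and no Łojasiewicz inequality is assumed. No perturbation is needed when the regular function $g$ is definable in an o-minimal structure, which covers all the examples of Saha and Das. The exceptional set of weighting functions cannot be removed. We construct a regular $C^\infty$ weighting function for which, in every dimension and with any number $c\ge5$ of clusters and $n\geq c$ of points, the centers fail to converge on a nonempty open set of data and initializations.

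*Keywords:* Fuzzy clustering, Generalized weighting function, CMWF, Convergence analysis, Prevalence

## 1. Introduction

Center-based fuzzy clustering describes a data set by a few centers and by the degrees to which each point belongs to them. Its standard algorithm, FCM [3,12], minimizes a weighted sum of squared distances, alternately over the memberships and over the centers. A membership $u$ traditionally enters this sum through the weight $u^m$. Klawonn and Höppner [17,18] proposed polynomial and exponential weights, under which a point can have zero membership in a remote cluster. Saha and Das [21] placed these choices in one axiomatic class, the Consistent Membership-degree Weighting Functions (CMWFs).

The classical convergence theory of FCM rests on Zangwill's theorem [27] and identifies the limits of subsequences [5]. Later work refined the analysis for power weights [14,15], established local convergence near nondegenerate minimizers [4], and admitted more general distances [22,24]. For the CMWF class, the best result known to us is [21, Theorem 5]: a run terminates at a fixed point or has a subsequence converging to one. This leaves open whether the algorithm eventually singles out one clustering.

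The usual route to convergence of a whole sequence is the Kurdyka–Łojasiewicz (KL) inequality [1,2,7,19]. It has been applied to mean shift [26] and, recently, to entropy-regularized K-means [13, Theorem 13]. Three obstacles arise for general CMWFs.

1. The axioms provide only one derivative, and they do not imply a KL inequality.
2. Genericity theorems for linear perturbations [10,11] treat one objective at a time. A weighting function is chosen once and then used on many data sets, so its exceptional set should not depend on the data.
3. If $g'(0)>0$, the total weight of a cluster may vanish. Its center can then move a long way while the objective hardly changes.

The contributions of this article are the following.

1. For every regular CMWF, almost every small power series perturbation makes the centers converge for all data sets and initializations simultaneously (Theorem 3, the main result).
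2. For regular CMWFs we give a convergence criterion that allows clusters to vanish (Theorem 1). Combined with the standard KL argument, it yields convergence for every regular definable CMWF (Theorem 2).
3. We construct a regular $C^\infty$ CMWF for which, with at least five clusters, convergence fails on an open set of data and initializations (Theorem 4). Thus "almost every" cannot be replaced by "every" in Theorem 3, even for generic data and starting points.

Several tools are borrowed. Our use of "almost every" follows the idea of prevalence [16], and polynomial interpolation serves as a probe as in [23]. The lack of smoothness is handled by Minty's parametrization of monotone graphs [20]. The principle that a degeneracy of high codimension is absent from an entire generic family is familiar from singularity theory [25]. Nonconvergent descent sequences are known for freely designed smooth objectives [1,6]. Like the "Mexican hat" in [1], our example uses a flat perturbation, but here only the scalar function $g$ can be designed.

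Section 2 fixes the setting. Section 3 contains the convergence analysis, Section 4 the counterexample, and Section 5 the remaining questions.

## 2. Clustering with a general weighting function

### 2.1. The weighting functions

**Definition 1** ([21], extended to the endpoints). A *CMWF* is a continuous, strictly increasing, strictly convex function $g:[0,1]\to[0,1]$ that is differentiable on $(0,1)$ and satisfies $g(0)=0$, $g(1)=1$.

The derivative $g'$ is then continuous and strictly increasing, with limits $g'(0)\in[0,\infty)$ and $g'(1)\in(0,\infty]$.

**Definition 2.** A CMWF is *regular* if $g'(0)=0$ or $g'(1)<\infty$. It is *tame* if it is definable in an o-minimal expansion of the real field.

**Definition 3.** For $\delta>0$, let $\theta=(\theta_k)_{k\ge2}$ have independent entries, with $\theta_k$ uniform on $[0,\delta/k!]$. Put
$$g_\theta(u)=\frac{g(u)+\sum_{k\ge2}\theta_ku^k}{1+\sum_{k\ge2}\theta_k}.$$

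Each $g_\theta$ is a CMWF within uniform distance $\delta$ of $g$, and it is regular if $g$ is.

### 2.2. Examples

**Example 1.** Functions built by finitely many arithmetic operations, exponentials and logarithms are definable, as are functions analytic on a neighborhood of $[0,1]$ [9]. Hence all seven examples of [21] are tame. They have $g'(1)<\infty$ and so are regular. They include
$$u^m\ \ (m>1),\qquad \frac{(1-\beta)u^2+2\beta u}{1+\beta}\ \ (0<\beta<1),\qquad \frac{e^{\beta u}-1}{e^\beta-1}\ \ (\beta>0).$$

**Example 2.** Let $g'(u)$ be the sum of $u$ and the Cantor function. This CMWF is regular. Neither $g$ nor any $g_\theta$ is tame, because definable functions are piecewise $C^2$. Theorem 3 still applies.

### 2.3. Problem formulation and algorithm

Let $X=(x_1,\dots,x_n)$ consist of distinct points of $\mathbb R^d$, and let $2\le c\le n$. Let $\mathcal U$ be the set of $n\times c$ matrices whose rows are probability vectors. For $U\in\mathcal U$ and centers $Z=(z_1,\dots,z_c)$, put $d_{ij}=d_{ij}(Z)=|x_i-z_j|^2$ and
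$$f_g(U,Z)=\sum_{i,j}g(u_{ij})d_{ij},\qquad F(Z)=\min_{U\in\mathcal U}f_g(U,Z),\qquad W_j(U)=\sum_i g(u_{ij}).$$

**Algorithm 1.** Start from any $Z^0\in(\mathbb R^d)^c$. For $t=0,1,\dots$:

1. Choose any minimizer $U^t$ of $f_g(\cdot,Z^t)$ on $\mathcal U$, and put $W_j^t=W_j(U^t)$.
2. If $W_j^t>0$, put $z_j^{t+1}=\sum_i g(u_{ij}^t)x_i/W_j^t$. Otherwise put $z_j^{t+1}=z_j^t$.

A *run* is an infinite sequence produced in this way. Runs are bounded, since the centers stay in the convex hull of the data and the initial centers. Multiplying $g$ by a positive constant does not change them.

A pair $(U,Z)$ is *optimal* if $f_g(U,Z)=F(Z)$. It is *fixed* if, in addition,
$$\sum_i g(u_{ij})(x_i-z_j)=0\qquad(j=1,\dots,c).\tag{1}$$

**Definition 4.** A CMWF is *universally convergent* if $Z^t$ converges in every run, for all $d$, $n$, $c$, $X$ and $Z^0$ as above.

### 2.4. Relationship with the existing formulation

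In [21], the columns of $U$ are also required to be nonzero. When $g'(0)>0$, the minimizer over $\mathcal U$ can have a zero column (see (3) below), so a rule for empty clusters is needed. Algorithm 1 agrees with the algorithm of [21] as long as no cluster is empty. A fixed pair without empty clusters belongs to the solution set $\mathcal T$ of [21, Theorem 5].

## 3. Convergence analysis

### 3.1. Solutions of the partial optimization problems

By compactness of $\mathcal U$, the function $F$ is continuous and the set of optimal pairs is closed.

**Lemma 1.** *Let $(U,Z)$ be optimal.*

*(a) If $x_i$ is not a center, row $i$ is uniquely determined by $Z$. Otherwise the optimal rows are exactly those supported on the centers equal to $x_i$.*

*(b) Suppose $g'(0)>0$ and $g'(1)<\infty$. Then $\lambda_i(Z)=\min_k g'(u_{ik})d_{ik}$ is a continuous function of $Z$ alone, and*
$$u_{ij}>0\ \Longrightarrow\ g'(u_{ij})d_{ij}=\lambda_i(Z).\tag{2}$$
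*In particular,*
$$g'(0)d_{ij}>g'(1)\min_k d_{ik}\ \Longrightarrow\ u_{ij}=0.\tag{3}$$

**Proof.** The rows are optimized separately. If all $d_{ij}>0$, the cost of row $i$ is strictly convex. Otherwise its minimum is zero. This proves (a).

In (b), $g\in C^1[0,1]$, and (2) is the first-order condition on the simplex. It implies (3). By (a), either the row is unique or $\lambda_i=0$, so $\lambda_i$ depends only on $Z$. Continuity follows from the compactness of $\mathcal U$ and the closedness of the set of optimal pairs. □

**Lemma 2.** *In every run,*
$$F(Z^t)-F(Z^{t+1})\ge\sum_jW_j^t\,|z_j^{t+1}-z_j^t|^2.\tag{4}$$
*Hence $F(Z^t)$ decreases to a limit $F^\infty$, and every limit point of $(U^t,Z^t)$ is a fixed pair.*

**Proof.** Expanding squares about the weighted means shows that the right side of (4) equals $f_g(U^t,Z^t)-f_g(U^t,Z^{t+1})$. This gives (4). Since $W_j^t\le n$, it follows that
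$$\sum_i g(u_{ij}^t)(x_i-z_j^t)=W_j^t(z_j^{t+1}-z_j^t)\to0.$$
So limit points are optimal and satisfy (1). □

### 3.2. A convergence criterion that allows vanishing clusters

**Lemma 3.** *If $g'(0)>0$ and $g'(1)<\infty$, then $Z^{t+1}-Z^t\to0$ in every run.*

**Proof.** Suppose that along a subsequence $(U^t,Z^t,Z^{t+1})\to(U,Z,Z')$ with $z_j'\ne z_j$. By (4), $z_k'=z_k$ whenever $W_k(U)>0$. Hence column $j$ of $U$ is zero, and
$$f_g(U,Z')=f_g(U,Z)=F^\infty=F(Z').$$
Thus $U$ is optimal for both $Z$ and $Z'$. Applying (2) to a positive entry of row $i$ gives $\lambda_i(Z)=\lambda_i(Z')$ for each $i$.

Eventually $W_j^t>0$ along the subsequence, and we may assume $g(u_{ij}^t)/W_j^t\to\pi_i$. Then $z_j'=\sum_i\pi_ix_i$, so
$$\sum_i\pi_i\bigl(d_{ij}(Z)-d_{ij}(Z')\bigr)=|z_j-z_j'|^2>0.$$
Choose $i$ with $\pi_i>0$ and $d_{ij}(Z')<d_{ij}(Z)$. Eventually $u_{ij}^t>0$, so (2) gives $g'(0)d_{ij}(Z)\le\lambda_i(Z)$ in the limit. Since $u_{ij}=0$,
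$$\lambda_i(Z')\le g'(0)d_{ij}(Z')<g'(0)d_{ij}(Z)\le\lambda_i(Z),$$
a contradiction. □

**Definition 5.** A run is *settled* if the following holds for every $j$ and $\eta>0$. Whenever $a_m\le b_m$, $a_m\to\infty$, and $W_j^t\ge\eta$ for all $a_m\le t\le b_m$, we have $z_j^{b_m}-z_j^{a_m}\to0$.

**Theorem 1.** *If $g$ is regular, then in every settled run $Z^t$ converges to some $Z^*$. Every limit point $U^*$ of $U^t$ forms a fixed pair with $Z^*$. Row $i$ of $U^t$ converges whenever at most one center of $Z^*$ equals $x_i$.*

**Proof.** The last two statements follow from the first by Lemmas 2 and 1(a).

Suppose first that $g'(0)=0$. We claim that no optimal pair has a zero column $j$. Indeed, as $n\ge c$, some $x_i$ differs from all the centers $z_k$ with $k\ne j$. Moving a small mass $h$ from a positive entry of row $i$ to entry $j$ would save at least a constant times $h$ and cost only $o(h)$. By compactness, all $W_j^t$ are therefore bounded away from zero, and a settled run is Cauchy.

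Now suppose $g'(0)>0$ and $g'(1)<\infty$. Put
$$D_j(Z)=\max_i\bigl(\lambda_i(Z)-g'(0)d_{ij}(Z)\bigr),$$
and call $j$ *deep* at $Z$ if $D_j(Z)>0$. We use two facts.

* If $D_j(Z^t)\ge\rho>0$, then $(g'(u_{ij}^t)-g'(0))\,d_{ij}(Z^t)\ge\rho$ for some $i$. Hence $W_j^t$ has a positive lower bound independent of $t$.
* If $x_i$ is not a center, (2) shows that its row is supported on deep indices. That row, and therefore $\lambda_i$, is then determined by the deep centers alone. If $x_i$ is a center, then $\lambda_i=0$. So once the deep indices and their centers are given, only finitely many vectors $\lambda=(\lambda_i)$ are possible.

Choose a limit point $\bar Z$ of $Z^t$ with the largest possible number of deep indices, and let $A$ be the set of these indices. Put
$$\psi(Z)=\sum_{j\in A}|z_j-\bar z_j|+|\lambda(Z)-\lambda(\bar Z)|.$$

We first show that $\psi(Z^t)\to0$. Its lower limit is zero, and its increments tend to zero by Lemma 3. Suppose its upper limit is positive. Then for every sufficiently small $\rho>0$ there are intervals $[a_m,b_m]$, with $a_m\to\infty$, on which $\psi(Z^t)\le\rho$, and such that $\psi(Z^{a_m})\to0$ and $\psi(Z^{b_m})\to\rho$.

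For small $\rho$ we have $D_j(Z^t)\ge D_j(\bar Z)/2$ on these intervals, for all $j\in A$. By the first fact and settledness, $z_j^{b_m}\to\bar z_j$ for $j\in A$. By maximality, a limit point $Z'$ of $Z^{b_m}$ has deep set exactly $A$. It has the same deep centers as $\bar Z$, and $|\lambda(Z')-\lambda(\bar Z)|=\rho$. By the second fact this is possible for only finitely many $\rho$, a contradiction.

Thus the centers indexed by $A$ converge, $\lambda(Z^t)\to\bar\lambda:=\lambda(\bar Z)$, and every limit point has deep set $A$.

Let $j\notin A$. If $W_j^t>0$ only finitely often, then $z_j^t$ is eventually constant. Otherwise, let $z$ be a limit of $z_j^t$ along times with $W_j^t>0$. We may assume that $I=\{i:u_{ij}^t>0\}$ is constant along these times. By Lemma 3, $z\in\operatorname{conv}\{x_i:i\in I\}$. For $i\in I$, (2) gives $g'(0)|z-x_i|^2\le\bar\lambda_i$, and equality holds because $j$ is not deep at any limit point.

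For each $I$ there is at most one such $z$. Indeed, if $z'$ is another, the affine function $x\mapsto|z-x|^2-|z'-x|^2$ vanishes on the convex hull. It therefore vanishes at $z$, which gives $z=z'$.

Every $z_j^t$ equals its value at the first time $t'\ge t$ with $W_j^{t'}>0$. So $(z_j^t)$ has finitely many limit points. It is bounded and its increments tend to zero, so it converges. □

### 3.3. Convergence for tame weighting functions

**Theorem 2.** *Every regular tame CMWF is universally convergent.*

**Proof.** By Lemma 1(a), all minimizers $U$ for a given $Z$ yield the same gradient $\nabla_Zf_g(U,Z)$. Danskin's theorem [8] expresses each directional derivative of $F$ as the minimum of the corresponding derivatives of $f_g(U,\cdot)$ over these minimizers. Hence $F$ is $C^1$, and
$$\nabla_{z_j}F(Z^t)=-2W_j^t(z_j^{t+1}-z_j^t).$$
The function $F$ is also definable, so the following result applies.

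**KL inequality** ([2,19], in the uniform form of [7, Lemma 6]). *Let $F$ be definable and $C^1$, and equal to $F^\infty$ on a compact set $\Omega$. There are $\rho>0$ and a continuous concave function $\varphi:[0,\rho)\to[0,\infty)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\rho)$, such that $\varphi'(F-F^\infty)|\nabla F|\ge1$ at all points near $\Omega$ where $0<F-F^\infty<\rho$.*

Take $\Omega$ to be the set of limit points of $Z^t$, and put $e_t=F(Z^t)-F^\infty$. By (4), $e_t-e_{t+1}\ge|\nabla F(Z^t)|^2/(4n)$. If some $e_t=0$, all later gradients vanish. Otherwise, for large $t$,
$$\varphi(e_t)-\varphi(e_{t+1})\ge\varphi'(e_t)(e_t-e_{t+1})\ge|\nabla F(Z^t)|/(4n).$$
In both cases $\sum_tW_j^t|z_j^{t+1}-z_j^t|<\infty$ for every $j$. The run is therefore settled, and Theorem 1 applies. □

### 3.4. Convergence for almost every weighting function

**Definition 6.** For given $c$, let $R(g,X)\subset\mathbb R$ be the set of all coordinates of centers $z_j$ that occur in a fixed pair $(U,Z)$ with $W_j(U)>0$.

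**Lemma 4.** *If $R(g,X)$ has Lebesgue measure zero, every run on $X$ is settled.*

**Proof.** Suppose a run is not settled. After passing to a subsequence of the intervals in Definition 5, some coordinate of $z_j^t$ has different limits along $a_m$ and along $b_m$. On these intervals $W_j^t\ge\eta$, so the steps of $z_j^t$ tend to zero by (4). Every number between the two limits is therefore a limit of this coordinate at times $t_m\in[a_m,b_m]$. By Lemma 2, all these numbers lie in $R(g,X)$, a contradiction. □

The next lemma is the central step. We consider $nd+1$ fixed pairs of the same data set at once, which is one more than the number of coordinates of the data.

**Lemma 5.** *Let $g$ be any CMWF and $\delta>0$. For almost every $\theta$, the set $R(g_\theta,X)$ has measure zero for all $d$, $n$, $c$ and $X$.*

**Proof.** It suffices to treat fixed $d,n,c$. Put $J=nd+1$, $N=2ncJ$, and
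$$S=\{(\theta,\zeta):\ \zeta\in R(g_\theta,X)^J\text{ for some }X\}.$$

*Step 1: reduction.* The set $S$ is a countable union of compact sets. To see this, bound the data and the centers, bound the relevant weights $W_j$ and the distances between data points from below, and project.

Suppose $S$ is null for the product of the law of $\theta$ and Lebesgue measure on $\mathbb R^J$. Then for almost every $\theta$ its section is null. This section contains $R(g_\theta,X)^J$ for every $X$, and the lemma follows.

By Fubini's theorem we may fix $\theta_k$ for $k>N+1$ and regard $S$ as a subset of $\mathbb R^{N+J}$. Dropping the normalizing constant, write the weighting function as $G+H$, where
$$G(u)=g(u)+\sum_{k>N+1}\theta_ku^k,\qquad H(u)=\sum_{k=2}^{N+1}\theta_ku^k.$$
The function $G$ is fixed, increasing, convex and differentiable on $(0,1)$.

*Step 2: patterns.* A point of $S$ has a *witness*, consisting of $X$ and fixed pairs $(U^{(m)},Z^{(m)})$, $1\le m\le J$. Call row $i$ of $U^{(m)}$ *free* if $x_i$ is not a center of $Z^{(m)}$. Let $v_1<\dots<v_K$ be the distinct positive entries of all the free rows, so that $2K\le N$. Put $w_a=(G+H)(v_a)$.

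The *pattern* of the witness records:

* which centers equal which data points;
* for each entry of a free row, whether it is zero, and otherwise which $v_a$ it equals;
* whether $v_K=1$;
* which coordinate of which center is $\zeta_m$.

There are finitely many patterns. Fix one, and put
$$\mu_a=\sum d_{ij}(Z^{(m)})>0,$$
where the sum runs over the entries of free rows that equal $v_a$.

A center of positive weight is either a data point or, by Lemma 1(a) and (1), a mean of data points with weights taken from $w$ as the pattern prescribes. Hence $\zeta$ and $\mu$ are smooth functions of $(X,w)$ for $w>0$. Centers of zero weight do not enter.

Divide the witnesses further into countably many *pieces*, indexed by integers $M\ge2$. On a piece we require that $|X|\le M$, that $w_a,\mu_a\ge1/M$, and that distinct numbers among $0,v_1,\dots,v_K,1$ differ by at least $1/M$. On each piece, $\zeta$ and $\mu$ are Lipschitz functions of $(X,w)$.

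*Step 3: a Lipschitz parametrization of $v$.* Let $L\subset\mathbb R^K$ consist of those $e$ for which replacing $v$ by $v+e$ preserves the sum of every free row. This subspace depends only on the pattern. If $v_K=1$, then $e_K=0$ on $L$, and we omit that index in the next two displays.

For $e\in L$ and small $|s|$, replacing $v$ by $v+se$ gives feasible rows. Their total cost is $\sum_a\mu_a(G+H)(v_a+se_a)$, which is minimal at $s=0$. With
$$\xi_a=v_a-\mu_aH'(v_a)\qquad(1\le a\le K),$$
the first-order condition reads
$$\sum_{a:\,v_a<1}\bigl(\mu_aG'(v_a)+v_a-\xi_a\bigr)e_a=0\qquad(e\in L).\tag{5}$$
Here $\xi_a$ is defined for every $a\le K$; only the sum omits an index with $v_a=1$.

Take a second witness in the same piece, marked by tildes. Then $e=v-\tilde v\in L$. Subtracting the two instances of (5) gives
$$|e|^2=\langle\xi-\tilde\xi,e\rangle-\sum_{a:\,v_a<1}\mu_a\bigl(G'(v_a)-G'(\tilde v_a)\bigr)e_a-\sum_{a:\,v_a<1}(\mu_a-\tilde\mu_a)G'(\tilde v_a)e_a .$$
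The first sum is nonnegative because $G'$ is increasing. Therefore
$$|v-\tilde v|\le|\xi-\tilde\xi|+G'(1-1/M)\,|\mu-\tilde\mu|.$$
So on the piece, $v$ is a Lipschitz function of $(X,w,\xi)$.

*Step 4: counting parameters.* It follows that
$$H(v_a)=w_a-G(v_a),\qquad H'(v_a)=(v_a-\xi_a)/\mu_a$$
are also Lipschitz functions of $(X,w,\xi)$ on the piece.

By Hermite interpolation, a polynomial $\sum_{k=2}^{2K+1}\theta_ku^k$ is determined by its values and derivatives at $K$ distinct nonzero nodes. The inverse of the interpolation matrix is Lipschitz on the compact set of nodes allowed in the piece. Consequently $(\theta_2,\dots,\theta_{N+1},\zeta)$ is a Lipschitz function of
$$(X,\ w,\ \xi,\ \theta_{2K+2},\dots,\theta_{N+1})\in\mathbb R^{nd+K+K+(N-2K)}=\mathbb R^{N+J-1}.$$
This includes the case $K=0$. Thus $S$ is a countable union of Lipschitz images of subsets of $\mathbb R^{N+J-1}$, and it is null in $\mathbb R^{N+J}$. □

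**Theorem 3 (main result).** *Let $g$ be any regular CMWF and $\delta>0$. With probability one, $g_\theta$ is universally convergent. That is, outside a single null set of $\theta$, the whole sequence $Z^t$ converges to the centers of a fixed pair in every dimension, for all $2\le c\le n$, every set of $n$ distinct points, every initialization and every choice of minimizers in Algorithm 1.*

**Proof.** By Lemmas 5 and 4, for almost every $\theta$ all runs are settled. Since $g_\theta$ is regular, Theorem 1 applies. □

**Remark.** Regularity was used only in Theorem 1, to control clusters of small weight. For a CMWF that is not regular, the convergence conclusions of Theorems 2 and 3 still hold for every run with $\liminf_tW_j^t>0$ for all $j$, since such a run is Cauchy once it is settled.

## 4. A smooth weighting function without convergence

We first study two data points, $0$ and $1$, with four centers $z_j\in(0,1)$. Let $p_j$ and $q_j$ be the memberships of the two points. A *state* is $w=(p,q,z)$ with $\sum_jp_j=\sum_jq_j=1$, and the objective is
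$$f(w)=\sum_{j=1}^4\bigl[g(p_j)z_j^2+g(q_j)(1-z_j)^2\bigr].$$
Let $T$ denote one AO iteration, which updates $(p,q)$ and then $z$. Gradients are taken within the affine space of states.

We construct a function $g_0$ with a surface of fixed points. We then add a perturbation that places infinitely many barriers on this surface, each of which the iterates must pass on the side opposite to the previous one. At the end we normalize $g$ and embed the system in a problem with $c\le n$.

### 4.1. A surface of fixed points

Put $\omega=(1,2,3,-6)/50$ and
$$\bar z_j=\tfrac12+\omega_j,\qquad \bar p_j=\tfrac14(1-\omega_j),\qquad \bar q_j=\tfrac14(1+\omega_j).$$
The eight *nodes* $\bar p_j,\bar q_j$ are distinct, and $\sum\bar p_j=\sum\bar q_j=1$. With $e=(1,-2)$ and $e'=(2,-1)$, define
$$\gamma_1(\tau)=\tau(e+e')+\tau^2e',\quad\gamma_2=-\gamma_1,\quad\gamma_3(\tau)=-\tau e,\quad\gamma_4(\tau)=-\tau e'.$$
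Let $(P_j,Q_j)=(\bar p_j,\bar q_j)+\gamma_j$ and $m_j=P_j+Q_j-\frac14$. For $\tau$ near zero, let $Y_j$ solve
$$m_jY_j'=Y_jQ_j'-(1-Y_j)P_j',\qquad Y_j(0)=\bar z_j.\tag{6}$$
Since $P_j'Q_j'<0$, the derivative $Y_j'$ is nonzero and has the sign of $Q_j'$.

**Lemma 6.** *There is $g_0\in C^\infty[0,1]$ with $g_0(0)=0$, $g_0'>0$ and $g_0''>0$ such that, near $\tau=0$,*
$$g_0(P_j)=\frac{m_j}{Y_j},\quad g_0(Q_j)=\frac{m_j}{1-Y_j},\quad g_0'(P_j)=\frac1{Y_j^2},\quad g_0'(Q_j)=\frac1{(1-Y_j)^2}.\tag{7}$$

**Proof.** The first two equations define $g_0$ near the nodes. By (6),
$$(m_j/Y_j)'=P_j'/Y_j^2,\qquad \bigl(m_j/(1-Y_j)\bigr)'=Q_j'/(1-Y_j)^2,$$
which gives the other two. Differentiating again and using the sign of $Y_j'$ shows that $g_0''>0$ near the nodes. Near $0$, put $g_0(u)=u+u^2$.

At each node, $g_0$ has the same value and slope as the strictly convex function $1/(6-16u)$. Hence consecutive nodes $u_-<u_+$ satisfy
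$$g_0'(u_-)<\frac{g_0(u_+)-g_0(u_-)}{u_+-u_-}<g_0'(u_+).$$
The same holds for $0$ and the smallest node $0.22$, because $1<1/(2.48\cdot0.22)<1/0.62^2$.

To fill a gap, we need a smooth positive function $g_0''$ with given germs at the ends, a given integral and a given barycenter. The displayed inequalities say that this integral is positive and that the barycenter lies strictly inside the gap. Extend the two germs to a smooth positive function of very small integral. Then add a nonnegative interior bump that supplies the remaining integral and first moment. Beyond the last node, extend $g_0''$ as any smooth positive function. □

Near $(\bar p,\bar q,\bar z)$, put
$$\tau_j=Y_j^{-1}(z_j),\qquad\nu_j=\bigl(p_j-P_j(\tau_j),\ q_j-Q_j(\tau_j)\bigr).$$
The two constraints become $\sum_j(\gamma_j(\tau_j)+\nu_j)=0$, and they can be solved for $\tau_3,\tau_4$. Thus $(\tau_1,\tau_2,\nu)$ is a smooth chart of the state space. Shrink it so that the eight memberships stay in pairwise disjoint intervals about their nodes.

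Replace $\tau_1,\tau_2$ by $r,s$, where
$$r=\tau_1-\tau_2,\qquad \exp(\kappa s)=1+\tau_1+\tau_2 .$$
Here $\kappa>0$ is so small that the arc $\Gamma=\{r=0,\ \nu=0,\ |s|\le40\}$ lies in the chart. On $\nu=0$ the constraints give
$$\tau_3=r,\qquad\tau_4=r\exp(\kappa s).\tag{8}$$

Let $f_0$ be the objective for $g_0$, and let $\Phi=f_0-1$. Then
$$\Phi=\sum_j\bigl[g_0(p_j)z_j^2-p_j+g_0(q_j)(1-z_j)^2-q_j+\tfrac14\bigr].$$
For fixed $z_j$, each bracket is strongly convex in $(p_j,q_j)$. By (7), it is minimized at $\nu_j=0$, with value $m_j-P_j-Q_j+\frac14=0$. As $\Phi$ is smooth, near $\Gamma$ we obtain
$$\Phi\asymp|\nu|^2,\qquad|\partial_\nu\Phi|\gtrsim|\nu|,\qquad|\partial_r\Phi|+|\partial_s\Phi|\lesssim|\nu|^2.\tag{9}$$
Here and below, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend neither on the state nor on the index $k$ introduced next.

### 4.2. The perturbation

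Fix smooth functions $a,b$ on $\mathbb R$ such that

* $a=1$ outside $(0,1)$, $-50\le a\le1$, and $\int_0^1a=-40$;
* $b=1$ on $[-9,\infty)$, $b=60$ on $(-\infty,-10]$, and $1\le b\le60$.

Put $\varepsilon_k=1/k!$ and $r_k=\exp(-300\kappa k)$. Every positive power of $\varepsilon_k$ tends to zero faster than every power of $r_k$, while $r_k\varepsilon_k/\varepsilon_{k+1}\to0$.

On the window $|y+300k|\le100$, $k\ge1$, define
$$A_1'(y)=\varepsilon_k\,a(y+300k),\qquad A_2'(y)=\varepsilon_k\,b(y+300k)$$
for odd $k$, and interchange $a$ and $b$ for even $k$. Between windows $k$ and $k+1$, join the constant end values using one fixed smooth monotone step. There, $\varepsilon_{k+1}\le A_l'\le60\varepsilon_k$.

Put $A_l(y)=\int_{-\infty}^yA_l'$. Then $A_l\ge0$, since within a window a negative contribution of size at most $50\varepsilon_k$ is preceded by a positive contribution of $100\varepsilon_k$. For $y\le100-300k$, the function $A_l$ and each of its derivatives are $O(\varepsilon_k)$.

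Near $\bar p_3$ and $\bar p_4$, define
$$\eta\bigl(P_{l+2}(\tau)\bigr)=\begin{cases}A_l(\kappa^{-1}\log\tau)/Y_{l+2}(\tau)^2,&\tau>0,\\0,&\tau\le0,\end{cases}\qquad l=1,2.$$
Since $\varepsilon_k/r_k^{\,i}\to0$ for every $i$, the function $\eta$ is smooth and all its derivatives vanish at these two nodes. Multiply it by nonnegative cutoffs equal to one near the nodes and supported in their intervals. By flatness, shrinking the supports makes its $C^2$ norm arbitrarily small.

We can therefore fix $g=g_0+\eta$ with $g'>0$ and $g''>0$ on $[0,1]$. In the chart,
$$f=1+\Phi+h,\qquad h=\eta(p_3)z_3^2+\eta(p_4)z_4^2\ge0.$$
For $r>0$, put $y_1=\kappa^{-1}\log r$ and $y_2=y_1+s$. By (8),
$$h=A_1(y_1)+A_2(y_2)\qquad\text{on }\nu=0.\tag{10}$$

By (7), the map $T$ fixes $\Gamma$ pointwise, and it is continuous near $\Gamma$. For $w$ near $\Gamma$, strong convexity in each block gives
$$f(w)-f(Tw)\gtrsim|Tw-w|^2.\tag{11}$$
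The $z$-gradient vanishes at $Tw$. The $(p,q)$-gradient vanishes at the new memberships and the old centers. Hence $|\nabla f(Tw)|\lesssim|Tw-w|$, and
$$f(w)-f(Tw)\gtrsim|Tw-w|\,|\nabla f(Tw)|\gtrsim|\nabla f(Tw)|^2.\tag{12}$$

### 4.3. Oscillation of the iterates

At stage $k$ we use the coordinates
$$(\alpha,\beta)=\begin{cases}(y_1+300k,\ y_2+300k),&k\text{ odd},\\(y_2+300k,\ y_1+300k),&k\text{ even},\end{cases}\qquad\sigma=\beta-\alpha=(-1)^{k+1}s.$$
The coordinates at stage $k+1$ are $(\beta+300,\alpha+300)$. Define the following subsets of the part of the chart where $r>0$:
$$\begin{aligned}
\mathcal D_k&=\{|\sigma|<30,\ \alpha<50,\ \beta>-299\},\\
\mathcal S_k&=\mathcal D_k\cap\{0<\alpha<1,\ \beta>-10\},\\
\mathcal G_k&=\{1<\alpha<2,\ 5<\sigma<15,\ \Phi<\varepsilon_k\}.
\end{aligned}$$
For large $k$, $\mathcal G_k$ is a nonempty open subset of $\mathcal D_k$.

**Lemma 7.** *Fix $C>0$. For large $k$, consider states with $|\sigma|\le31$, $\alpha\le51$, $\beta\ge-300$ and $\Phi\le C\varepsilon_k$. Uniformly over these states:*

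*(a) $h=A_1(y_1)+A_2(y_2)+o(\varepsilon_k)$;*

*(b) $|\nabla f|\gtrsim\varepsilon_{k+1}$ in $\mathcal D_k$;*

*(c) $|\nabla f|\gtrsim\varepsilon_{k+1}/r_k$ in $\mathcal D_k\setminus\mathcal S_k$;*

*(d) $|\nabla f|\gtrsim\sqrt{\varepsilon_{k+1}}$ if $\Phi\ge\varepsilon_{k+1}$.*

**Proof.** At these states $r\asymp r_k$ and $|\nu|\lesssim\sqrt{\varepsilon_k}=o(r_k)$. On the segment from $(r,s,0)$ to $(r,s,\nu)$, the first and second derivatives of $h$ are therefore $O(\varepsilon_k/r_k^2)$. So $h$, $\partial_rh$ and $\partial_sh$ differ from their values at $\nu=0$ by $O(\varepsilon_k^{3/2}/r_k^2)=o(\varepsilon_{k+1})$. With (10), this gives (a).

If $|\nu|\ge\varepsilon_k^{3/4}$, then $\partial_\nu\Phi$ dominates $\partial_\nu h$ by (9), so $|\nabla f|\gtrsim|\nu|$. This proves (d), and it proves (b) and (c) for such $\nu$.

If $|\nu|<\varepsilon_k^{3/4}$, then (9) and (10) give
$$\partial_rf=\frac{A_1'(y_1)+A_2'(y_2)}{\kappa r}+o(\varepsilon_{k+1}),\qquad\partial_sf=A_2'(y_2)+o(\varepsilon_{k+1}).$$
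In $\mathcal D_k$, the derivative $A_l'$ belonging to $\beta$ is at least $\varepsilon_{k+1}$, because its next negative part lies in $-300<\beta<-299$. Up to $o(\varepsilon_{k+1})$, this derivative equals $\partial_sf$ or $\kappa r\,\partial_rf-\partial_sf$. This proves (b).

For (c), if $\alpha\notin(0,1)$, both derivatives are at least $\varepsilon_{k+1}$. If $\alpha\in(0,1)$ and $\beta\le-10$, their sum is at least $(60-50)\varepsilon_k$. In both cases the formula for $\partial_rf$ applies. □

**Lemma 8.** *For all large $k$, every orbit of $T$ that starts in $\mathcal G_k$ later enters $\mathcal G_{k+1}$.*

**Proof.** Let $w^0\in\mathcal G_k$ and $w^t=T^tw^0$. By Lemma 7(a), $f(w^0)\le1+C\varepsilon_k$ with $C$ independent of $k$.

As long as the orbit is in $\mathcal D_k$, descent and $h\ge0$ give $\Phi\le C\varepsilon_k$. The state is then close to $\Gamma$, so the next state is in the chart, where $f\ge1$. By (11), the step has length $O(\sqrt{\varepsilon_k})=o(r_k)$. It therefore changes $\alpha$ and $\beta$ by $o(1)$.

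By (12) and Lemma 7(b), there is a first time $t_1<\infty$ at which the orbit is outside $\mathcal D_k$. The total decrease of $f$ up to time $t_1$ is at most $C\varepsilon_k$.

*An energy bound.* When $|\alpha|,|\beta|\le100$, we have $A_1(y_1)+A_2(y_2)=\text{const}_k+\varepsilon_kE$, where
$$E=\int_1^\alpha a+\int_0^\beta b.$$
Initially $E<18$ and $\Phi<\varepsilon_k$. Descent and Lemma 7(a) give
$$E\le20\qquad\text{whenever }t\le t_1\text{ and }|\alpha|,|\beta|\le100.\tag{13}$$

*Control of $\sigma$.* Let $t_*$ be the last time before $t_1$ spent in $\mathcal S_k$, with $t_*=0$ if there is none. In $\mathcal S_k$ we have $\int_1^\alpha a\ge-1$, so (13) gives $\beta\le21$. In either case, $-11<\sigma<21$ at time $t_*$.

By (12) and Lemma 7(c), the steps landing in $\mathcal D_k\setminus\mathcal S_k$ have total length $O(r_k\varepsilon_k/\varepsilon_{k+1})=o(1)$. Hence $\sigma$ varies by only $o(1)$ on $[t_*,t_1]$, and $-12<\sigma<22$ there.

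*The exit.* The orbit therefore does not leave through $|\sigma|=30$. Nor does it leave through $\alpha=50$, where we would have $E\ge49+38$. So $\beta\le-299$ at time $t_1$.

Since $\alpha>0$ at time $t_*$, there is an intermediate time with $-1<\alpha<0$. At that time $\int_1^\alpha a>39$. Now (13) forces $\beta<-9$, and hence $\sigma<-8$. It follows that
$$-12<\sigma<-7\qquad\text{on }[t_*,t_1].$$

*Arrival in $\mathcal G_{k+1}$.* Just before $t_1$, the orbit crosses the band $-299<\beta<-298$. During this crossing, one of $r$ and $r\exp(\kappa s)$ changes by $\gtrsim r_k$. So the steps of the crossing that land in the band have total length $\gtrsim r_k$.

If all of them landed at states with $\Phi\ge\varepsilon_{k+1}$, then (12) and Lemma 7(d) would give a decrease $\gtrsim r_k\sqrt{\varepsilon_{k+1}}$. This exceeds $C\varepsilon_k$ for large $k$. Thus some state satisfies
$$1<\beta+300<2,\qquad7<-\sigma<12,\qquad\Phi<\varepsilon_{k+1},$$
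and this state lies in $\mathcal G_{k+1}$. □

**Theorem 4.** *There is a regular CMWF $g\in C^\infty[0,1]$, with $g'>0$ and $g''>0$ on $[0,1]$, that has the following property. For every $d\ge1$ and $n\ge c\ge5$, there is a nonempty open set of pairs $(X,Z^0)\in\mathbb R^{nd}\times\mathbb R^{cd}$ for which $Z^t$ does not converge. No cluster is ever empty in these runs.*

**Proof.** Divide the function constructed above by its value at $1$. By Lemma 8, an orbit that enters $\mathcal G_k$ for a large $k$ visits all the later sets $\mathcal G_{k'}$. Along these visits $r\to0$, while $s$ is alternately greater than $5$ and less than $-5$. Since
$$z_1=Y_1\bigl((r+\exp(\kappa s)-1)/2\bigr)$$
and $Y_1$ is strictly monotone, $z_1$ does not converge.

Now take $c-3$ open unit balls in $\mathbb R^d$, far apart. Put $x_1$, $x_2$ and four centers in the first ball. Distribute the other $n-2$ points among the remaining balls so that each receives at least one, and put one center in each of them. If the balls are far enough apart, (3) makes all memberships between different balls zero. Each center then remains in its ball, so this holds at all times. The arrangement is open in $(X,Z^0)$.

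By Lemma 8, there is a state $w=(p,q,z)$ with $Tw\in\mathcal G_{k+1}$ for a large $k$. Place the first four initial centers at $x_1+z_j(x_2-x_1)$. For all nearby $(X,Z^0)$, one iteration puts these four centers on the segment $[x_1,x_2]$. The resulting memberships and relative positions form a state that depends continuously on $(X,Z^0)$, so it still lies in the open set $\mathcal G_{k+1}$.

From then on, the relevant squared distances are those of the two-point system multiplied by $|x_1-x_2|^2$. The four centers therefore follow $T$, with positive weights, and the first of them does not converge. □

## 5. Conclusion

For regular CMWFs, the subsequential theorem of Saha and Das can be strengthened to convergence of the whole sequence of centers on all data sets. This holds for every tame weighting function, and for almost every perturbation of an arbitrary one. It does not hold for the entire class, even with infinite smoothness, strong convexity and generic inputs.

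Our theorems give no rate of convergence and do not assert that the limit is a local minimizer. Three further questions remain open here. Can convergence fail on an open set of inputs with at most four clusters? Can it do so when $g'(0)=0$? And how do the centers of vanishing clusters behave when $g'(0)>0$ and $g'(1)=\infty$?

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

[2] H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality, Math. Oper. Res. 35 (2010) 438–457.

[3] J.C. Bezdek, Pattern Recognition with Fuzzy Objective Function Algorithms, Plenum Press, 1981.

[4] J.C. Bezdek, R.J. Hathaway, Convergence of alternating optimization, Neural Parallel Sci. Comput. 11 (2003) 351–368.

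[5] J.C. Bezdek, R.J. Hathaway, M.J. Sabin, W.T. Tucker, Convergence theory for fuzzy c-means: counterexamples and repairs, IEEE Trans. Syst. Man Cybern. 17 (1987) 873–877.

[6] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022) 553–603.

[7] J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Math. Program. 146 (2014) 459–494.

[8] J.M. Danskin, The theory of max-min, with applications, SIAM J. Appl. Math. 14 (1966) 641–664.

[9] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[10] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016) 513–534.

[11] D. Drusvyatskiy, A.S. Lewis, Generic nondegeneracy in convex optimization, Proc. Amer. Math. Soc. 139 (2011) 2519–2527.

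[12] J.C. Dunn, A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters, J. Cybern. 3 (1973) 32–57.

[13] F. de J. Felix Arredondo, M.A. Ucan Puc, C. Astengo Nouguez, K-means as the zero-temperature limit of normalized RBF assignments: rates, trajectories, and exact recovery with Entmax, arXiv:2603.04625, 2026.

[14] L. Gröll, J. Jäkel, A new convergence proof of fuzzy c-means, IEEE Trans. Fuzzy Syst. 13 (2005) 717–720.

[15] F. Höppner, F. Klawonn, A contribution to convergence theory of fuzzy c-means and derivatives, IEEE Trans. Fuzzy Syst. 11 (2003) 682–694.

[16] B.R. Hunt, T. Sauer, J.A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992) 217–238.

[17] F. Klawonn, F. Höppner, An alternative approach to the fuzzifier in fuzzy clustering to obtain better clustering results, in: Proc. 3rd EUSFLAT Conference, 2003, pp. 730–734.

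[18] F. Klawonn, F. Höppner, What is fuzzy about fuzzy clustering? Understanding and improving the concept of the fuzzifier, in: Advances in Intelligent Data Analysis V, Springer, 2003, pp. 254–264.

[19] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998) 769–783.

[20] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[21] A. Saha, S. Das, Axiomatic generalization of the membership degree weighting function for fuzzy C means clustering: theoretical development and convergence analysis, Inf. Sci. 408 (2017) 129–145.

[22] A. Saha, S. Das, Stronger convergence results for the center-based fuzzy clustering with convex divergence measure, IEEE Trans. Cybern. 49 (2019).

[23] T. Sauer, J.A. Yorke, M. Casdagli, Embedology, J. Stat. Phys. 65 (1991) 579–616.

[24] M. Teboulle, A unified continuous optimization framework for center-based clustering methods, J. Mach. Learn. Res. 8 (2007) 65–102.

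[25] J.-C. Tougeron, Idéaux de fonctions différentiables I, Ann. Inst. Fourier 18 (1968) 177–240.

[26] R. Yamasaki, T. Tanaka, Convergence analysis of mean shift, IEEE Trans. Pattern Anal. Mach. Intell. 46 (2024).

[27] W.I. Zangwill, Nonlinear Programming: A Unified Approach, Prentice-Hall, 1969.
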